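# Super-additive quantum divergences without continuity and the work cost of exact correlated catalysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all real-valued functions on pairs of finite-dimensional quantum states, with full-rank second argument, that obey i) the data-processing inequality, ii) additivity, and iii) super-additivity. No continuity is assumed. These functions form the closed convex cone generated by an explicit family of single-copy quantities. Its members are relative entropies with respect to effective Gibbs operators on the support of the first argument, together with quantities that depend on the first argument only through its support. The same family governs error-free thermodynamic transitions under Gibbs-preserving maps with a catalyst that may become correlated with the system. For arbitrary finite-dimensional states, the infimum of the work needed for such a transition is the supremum of the increases of the members of the family. We do not decide when the infimum is attained. The cost has a closed form if both states are pure, or if one of the two supports commutes with its Hamiltonian.

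## I. Introduction

The quantum relative entropy

$$S(\rho\|\sigma)=\operatorname{tr}(\rho\log\rho-\rho\log\sigma)$$

measures the excess free energy of $\rho$, in units of the temperature, when $\sigma$ is a Gibbs state. Throughout this work, a *pair* $(\rho,\sigma)$ consists of two states on a finite-dimensional Hilbert space, with $\sigma$ of full rank. Building on work of Matsumoto [2], Wilming, Gallego and Eisert [1] showed that a real function $f$ on pairs is a multiple of $S$ if it is continuous in $\rho$ and has the following properties.

1. *Data processing:* $f(T(\rho),T(\sigma))\le f(\rho,\sigma)$ for every channel $T$, where the output space is taken to be the support of $T(\sigma)$.
2. *Additivity:* $f(\rho_1\otimes\rho_2,\sigma_1\otimes\sigma_2)=f(\rho_1,\sigma_1)+f(\rho_2,\sigma_2)$.
3. *Super-additivity:* $f(\rho_{12},\sigma_1\otimes\sigma_2)\ge f(\rho_1,\sigma_1)+f(\rho_2,\sigma_2)$ for every state $\rho_{12}$ with marginals $\rho_1,\rho_2$.

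Longo has extended this theorem to von Neumann algebras, assuming lower semi-continuity [3].

Properties 1–3 have an operational meaning of their own. They characterize the additive monotones of Gibbs-preserving transitions in which a catalyst returns to its state but may become correlated with the system [1]. Ref. [1] ends by asking which transitions are possible in this way, and points out that any restriction beyond the free energy requires monotones that are discontinuous or not additive.

If an arbitrarily small error in the final state is tolerated, the free energy is the only restriction. Müller proved this for states without coherence between energy levels [4], and Shiraishi and Sagawa proved it in general [5]. The transitions of Ref. [1] are exact, however, and then the support projector $P$ of $\rho$ matters. For classical states and for trivial Hamiltonians, the known criteria involve one further monotone, $S_0(\rho\|\sigma)=-\log\operatorname{tr}P\sigma$ [4,6,7]. This parallels the joint characterization of the Shannon and Hartley entropies by Aczél, Forte and Ng [8]. For thermal operations, Lai and Zhang recently settled exact transitions to full-rank states, and listed rank-deficient targets as open [9].

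In this work we find all functions with Properties 1–3, and we determine the work cost of every exact correlated-catalytic transition under Gibbs-preserving maps. If $P$ does not commute with $\sigma$, each of $S$ and $S_0$ splits into an infinite family of monotones. We show that these families are complete.

The closest earlier work in method is Roy's classification of the additive quantum Rényi divergences of full-rank states by interpolation on the disc [10], which also reports overlapping work by Zeng for equal supports. Our matrix means and weighted Schatten norms are of the kind used there, and Ref. [10] also passes from tensor powers to analytic discs. It lists singular states among its remaining questions. All the effects studied here concern such states, since on full-rank pairs our monotones reduce to $S$ or to zero. The main task is to construct channels that preserve both the trace and a subspace exactly.

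## II. Axiomatic classification without continuity

We begin with the functions from which all others are built. Integrals over the unit circle refer to normalized arc length, and a step function is one that is constant on each of finitely many arcs. Let $W$ be a step function whose values are positive definite matrices. By the Wiener–Masani theorem [11], there is a holomorphic matrix function $A$ on the unit disc, bounded and with bounded inverse, such that $AA^\dagger=W$ almost everywhere on the circle. The *Szegő mean* of $W$ is

$$\mathsf M(W)=A(0)A(0)^\dagger .$$

If $W\le W'$, the maximum principle for $A'^{-1}A$ gives $\mathsf M(W)\le\mathsf M(W')$. In particular, the mean does not depend on the choice of $A$. It is multiplicative under tensor products, and it equals $\exp\int\log W$ if the values of $W$ commute.

A *profile* is a step function $u$ with values in $[0,1]$, and $\bar u=\int u$. We identify projectors with their ranges. For $\sigma>0$ and a projector $P\neq0$, define a positive definite operator on $P$ by

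$$N_u(\sigma,P)=\mathsf M\Big(\zeta\mapsto\big(P\sigma^{-u(\zeta)}P\big)^{-1}\Big),\tag{1}$$

where the inverse is taken on $P$. This operator is multiplicative under tensor products and homogeneous of degree $\bar u$ in $\sigma$. It equals $\sigma^{\bar u}P$ if $[P,\sigma]=0$, and

$$a\le\sigma\le b\quad\Longrightarrow\quad a^{\bar u}P\le N_u\le b^{\bar u}P \tag{2}$$

for positive numbers $a,b$.

**Definition 1 (The family $\mathfrak F$).** Let $P$ be the support of $\rho$ and $N_u=N_u(\sigma,P)$. The family $\mathfrak F$ consists of the functions

$$F_u(\rho,\sigma)=S\big(\rho\,\big\|\,N_u^{1/\bar u}\big)$$

for profiles with $\bar u>0$, and of the functions

$$G_{u,v}(\rho,\sigma)=-\log\big\|N_v^{1/2}N_u^{1/2}\big\|_p^p,\qquad \tilde G_{u,v}(\rho,\sigma)=-\log\big\|\sigma^{\bar v/2}N_u^{1/2}\big\|_p^p$$

for profiles with $\bar u+\bar v>0$. Here $\|\cdot\|_p$ is the Schatten norm with $p=2/(\bar u+\bar v)$.

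Some members with constant profiles are known. The operator $\sigma_P:=N_1=(P\sigma^{-1}P)^{-1}$ is Anderson's shorted operator [13], and $F_1=S(\rho\|\sigma_P)$ is a limit of the geometric relative entropies of Ref. [14]. The functions $\tilde G_{0,s}=-\log\operatorname{tr}(P\sigma^sP)^{1/s}$ are $\alpha$-$z$ divergences [15] at $\alpha=0$. Moreover,

$$[P,\sigma]=0\quad\Longrightarrow\quad F_u=S,\qquad G_{u,v}=\tilde G_{u,v}=S_0 .\tag{3}$$

By (2), the family is bounded on each pair. Its closure $\overline{\mathfrak F}$ under pointwise convergence is therefore compact.

**Theorem 2 (Classification theorem).** *A real-valued function $f$ on pairs has Properties 1–3 if and only if*

$$f(\rho,\sigma)=\int_{\overline{\mathfrak F}}g(\rho,\sigma)\,d\mu(g)$$

*for a finite positive Radon measure $\mu$.*

By (3), such a function equals $aS+bS_0$, with fixed $a,b\ge0$, on all pairs with $[P,\sigma]=0$. On full-rank pairs it equals $aS$, so adding continuity gives back the theorem of Ref. [1].

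The proof has two ingredients. The first is proven in Appendix A.

**Lemma 3 (Monotones).** *Every member of $\mathfrak F$ has Properties 1–3.*

For pairs $\mathsf a=(\rho,\sigma)$ and $\mathsf b=(\rho',\sigma')$, write $\mathsf a\to_{\rm cc}\mathsf b$ if there are a pair $(\gamma,\omega)$ and a channel $\mathcal G$ such that $\mathcal G(\sigma\otimes\omega)=\sigma'\otimes\omega$ and $\mathcal G(\rho\otimes\gamma)$ has the marginals $\rho'$ and $\gamma$. Put

$$w(\mathsf a,\mathsf b)=\sup_{g\in\mathfrak F}\,\big[g(\mathsf b)-g(\mathsf a)\big].\tag{4}$$

The second ingredient is our main technical result, proven in Section III B.

**Theorem 4 (Exact conversion).** *If $w(\mathsf a,\mathsf b)<0$, then $\mathsf a\to_{\rm cc}\mathsf b$.*

The passage from a conversion theorem to an integral representation follows the pattern of Ref. [16].

*Proof of Theorem 2.* Properties 1–3 are preserved by pointwise limits and positive mixtures. Lemma 3 thus gives one direction.

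Conversely, let $f$ have Properties 1–3. It vanishes on the one-dimensional pair by additivity, so $f\ge0$ by data processing. It does not increase under $\to_{\rm cc}$, because

$$f(\mathsf a)+f(\gamma,\omega)\ge f(\mathcal G(\rho\otimes\gamma),\sigma'\otimes\omega)\ge f(\mathsf b)+f(\gamma,\omega).$$

Let $\mathsf e_t$ be a pair whose first entry is a pure eigenstate of the second, with eigenvalue $t\in(0,1)$. Any two such pairs with the same $t$ are interconvertible by measuring and preparing. Hence $f(\mathsf e_{st})=f(\mathsf e_s)+f(\mathsf e_t)$, and non-negativity gives $f(\mathsf e_t)=-C\log t$ for some $C\ge0$. For $g\in\mathfrak F$ we have $g(\mathsf e_t)=-\log t$. Theorem 4 therefore gives $\mathsf a\otimes\mathsf e_s\to_{\rm cc}\mathsf b\otimes\mathsf e_t$ whenever $\log(t/s)>w(\mathsf a,\mathsf b)$. It follows that

$$f(\mathsf b)-f(\mathsf a)\le C\,w(\mathsf a,\mathsf b)\qquad\text{for all }\mathsf a,\mathsf b.\tag{5}$$

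If $C=0$, then $f=0$. Otherwise, suppose that $f/C$ lies outside the closed convex hull of $\mathfrak F$. By the Hahn–Banach theorem, there are finitely many pairs $\mathsf c_i$ and real numbers $n_i$ with

$$\sum_in_if(\mathsf c_i)>C\sup_{g\in\mathfrak F}\sum_in_ig(\mathsf c_i).$$

Since $\mathfrak F$ is pointwise bounded, we can take the $n_i$ to be rational, and then integers. The pairs $\mathsf b=\bigotimes_{n_i>0}\mathsf c_i^{\otimes n_i}$ and $\mathsf a=\bigotimes_{n_i<0}\mathsf c_i^{\otimes|n_i|}$ now violate (5). So $f/C$ lies in the closed convex hull of the compact set $\overline{\mathfrak F}$, and is the barycenter of a Radon probability measure on it. ∎

## III. The work cost of exact transitions

Fix an inverse temperature $\beta>0$. A state $\rho$ of a system with Hamiltonian $H$ corresponds to the pair $(\rho,e^{-\beta H}/\operatorname{tr}e^{-\beta H})$, and every pair arises in this way. The relation $\to_{\rm cc}$ is then the correlated-catalytic free transition of Ref. [1].

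### A. Catalysts and work

Ref. [1] also considers the *marginal-catalytic* transitions of Ref. [17]. There the catalyst consists of several initially uncorrelated parts. Each part regains its state and the system ends up uncorrelated with the catalyst, but the parts may become correlated with each other. In both settings we account for work in the usual way.

**Definition 5 (Exact transition with work).** Let $\omega_E$ be the Gibbs state of a qubit with Hamiltonian $E|1\rangle\langle1|$, where $E\in\mathbb R$. The transition from $\mathsf a$ to $\mathsf b$ is *possible with work $E$* if

$$\mathsf a\otimes(|1\rangle\langle1|,\omega_E)\to_{\rm cc}\mathsf b\otimes(|0\rangle\langle0|,\omega_E).$$

**Result 6 (Exact work cost).** *For any two finite-dimensional pairs, the transition from $\mathsf a$ to $\mathsf b$ is possible with work $E$ if $\beta E>w(\mathsf a,\mathsf b)$, and impossible if $\beta E<w(\mathsf a,\mathsf b)$. In particular, it is possible with every positive amount of work if and only if no member of $\mathfrak F$ increases. The same statements hold for marginal-catalytic transitions.*

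*Proof.* By (3), including the qubit lowers every difference in (4) by $\beta E$. Theorem 4 gives possibility. Lemma 3 gives impossibility, since Properties 1–3 imply monotonicity under both kinds of transition. Finally, every correlated-catalytic transition yields a marginal-catalytic one: add a copy of the target as a second catalyst, and swap it with the system at the end. ∎

In three cases the supremum (4) simplifies. The next two statements are proven in Appendix F.

**Corollary 7 (Closed forms).** *Let $P$ and $P'$ be the supports of $\rho$ and $\rho'$, and let $w=w(\mathsf a,\mathsf b)$.*

*(i) If $[P',\sigma']=0$, then*
$$w=\max\big\{S(\rho'\|\sigma')-S(\rho\|\sigma),\ S_0(\rho'\|\sigma')-S_0(\rho\|\sigma)\big\}.$$

*(ii) If $[P,\sigma]=0$, then*
$$w=\max\big\{S(\rho'\|\sigma'_{P'})-S(\rho\|\sigma),\ -\log\operatorname{tr}\sigma'_{P'}-S_0(\rho\|\sigma)\big\}.$$
*In particular, forming $\rho'$ exactly from equilibrium has $w=S(\rho'\|\sigma'_{P'})$. This exceeds $S(\rho'\|\sigma')$ unless $[P',\sigma']=0$.*

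*(iii) If $\rho=|\phi\rangle\langle\phi|$ and $\rho'=|\phi'\rangle\langle\phi'|$, then*
$$w=\max_{-1\le s\le1}\ \frac1s\log\frac{\langle\phi|\sigma^s|\phi\rangle}{\langle\phi'|\sigma'^s|\phi'\rangle},$$
*where the value at $s=0$ is defined by continuity.*

As an example, let $\sigma=\sigma'=\operatorname{diag}(16,4,1)/21$ and consider the transition from $|1\rangle$ to $\sqrt{2/3}\,|0\rangle+\sqrt{1/3}\,|2\rangle$. Both $S$ and $S_0$ decrease strictly, yet $w=\log(3/2)$.

Corollary 7 uses only constant profiles. In general these are not enough. They cannot distinguish a pair from its complex conjugate, whereas the work cost can.

**Proposition 8 (Time reversal costs work).** *There is a qutrit pair $\mathsf a=(\rho,\sigma)$, with $\rho$ of rank two, such that $w(\mathsf a,\bar{\mathsf a})>0$ for its complex conjugate $\bar{\mathsf a}=(\bar\rho,\bar\sigma)$.*

### B. Construction of the catalyst

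A *frame* $x=(\mathcal H,\sigma,P)$ consists of a finite-dimensional Hilbert space, a positive definite operator of arbitrary trace, and a non-zero projector. The quantities $G_{u,v}$ and $\tilde G_{u,v}$ are functions of a frame, and $F_u$ makes sense for any state supported in $P$. Replacing $\sigma$ by $e^{-\delta}\sigma$ raises each of them by $\delta$. We write $\sigma_n,P_n,\rho_n$ for $n$-th tensor powers.

A map $\mathcal T$ from a frame $x$ to a frame $x'$ is *admissible* if it is completely positive and its Kraus operators send $P$ into $P'$. Its *cost* is the least $\kappa$ with $\mathcal T(\sigma)\le\kappa\sigma'$. The *effect* of a Hermiticity-preserving map $\mathcal T$ is $\mathcal T^\dagger(1)$.

The two halves of $\mathfrak F$ control two different tasks. The following propositions are proven in Appendices D and E.

**Proposition 9 (Converting typical inputs).** *Let $x,x'$ be frames and let $\rho,\rho'$ be states with supports $P,P'$. Suppose that $F_u(\rho,\sigma)\ge F_u(\rho',\sigma')$ for all $u$. For every $\delta>0$ and all large $n$, there is an admissible map $\mathcal S_n$ from $x^{\otimes n}$ to $x'^{\otimes n}$ of cost at most $e^{\delta n}$, such that $\mathcal S_n^\dagger(1)\le1$ and $\|\mathcal S_n(\rho_n)-\rho'_n\|_1\to0$.*

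**Proposition 10 (Converting the support).** *Suppose that $G_{u,v}(x)\ge G_{u,v}(x')$ and $\tilde G_{u,v}(x)\ge\tilde G_{u,v}(x')$ for all $u,v$. For every $\delta>0$, there are $n$ and an admissible map $\mathcal T$ from $x^{\otimes n}$ to $x'^{\otimes n}$ of cost at most $e^{\delta n}$, such that $\mathcal T^\dagger(1)\le1$ and $\mathcal T^\dagger(1)P_n=P_n$.*

We also need a crude map with prescribed effect. Fix a state $\tau$ supported in $P'$. For Hermitian $B$ on $\mathcal H^{\otimes n}$, put

$$\mathcal C_B(Y)=\operatorname{tr}(BY)\,\tau^{\otimes n}.\tag{6}$$

This map has effect $B$. If $B\ge0$, it is admissible and has cost at most $\|B\|e^{cn}$, where $e^c=\max\{1,\|\sigma'^{-1}\|\operatorname{tr}\sigma\}$. Such a cost is affordable on one block out of many.

*Proof of Theorem 4.* Let $w(\mathsf a,\mathsf b)=-\delta<0$. Both propositions apply with $e^{-\delta}\sigma'$ in place of $\sigma'$. Taking tensor powers of $\mathcal T$, we obtain, for arbitrarily large $n$, maps $\mathcal S$ and $\mathcal T$ on $n$ copies whose costs with respect to $\sigma'$ are at most $e^{-\delta n/2}$.

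*A Gibbs-preserving channel on many copies.* Fix $k$ with $(k-1)\delta>2c$. On $k$ blocks of $n$ copies, apply $\mathcal S$ until it first fails, and then switch to $\mathcal T$:

$$\Lambda=\mathcal S^{\otimes k}+\sum_{i=1}^k\mathcal S^{\otimes(i-1)}\otimes\mathcal C_{1-\mathcal S^\dagger(1)}\otimes\mathcal T^{\otimes(k-i)} .$$

Put $m=kn$. The map $\Lambda$ is admissible, and telescoping gives $\Lambda^\dagger(1)\le1$ and $\Lambda^\dagger(1)P_m=P_m$. Its cost is at most $(k+1)e^{cn-(k-1)\delta n/2}$, which is less than one for large $n$. Hence

$$\Gamma(Y)=\Lambda(Y)+\operatorname{tr}\big[(1-\Lambda^\dagger(1))Y\big]\,\frac{\sigma'_m-\Lambda(\sigma_m)}{1-\operatorname{tr}\Lambda(\sigma_m)}$$

is a channel with $\Gamma(\sigma_m)=\sigma'_m$. The state $\Xi=\Gamma(\rho_m)=\Lambda(\rho_m)$ is supported in $P'_m$. It dominates $\mathcal S(\rho_n)^{\otimes k}$, so $\|\Xi-\rho'_m\|_1\to0$ as $n\to\infty$.

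*The catalyst.* We use the construction of Refs. [18,5]. Let $\Xi_{[j]}$ be the marginal of $\Xi$ on the first $j$ sites, and set

$$\gamma=\frac1m\bigoplus_{j=1}^m\rho^{\otimes(j-1)}\otimes\Xi_{[m-j]},\qquad\omega=\frac1m\bigoplus_{j=1}^m\sigma^{\otimes(j-1)}\otimes\sigma'^{\otimes(m-j)} .$$

The channel $\mathcal G$ measures $j$ and adds the system to the stored copies of $\mathcal H$. If $j=m$, it applies $\Gamma$ to them. It then releases the last copy of $\mathcal H'$ and advances $j$ cyclically. This maps $\sigma\otimes\omega$ to $\sigma'\otimes\omega$. On the input $\rho\otimes\gamma$, it returns the marginal $\gamma$ and outputs the average single-site marginal of $\Xi$. Thus $\rho'$ is a limit of reachable states supported in $P'$.

*Removing the error.* We finish with a convexity argument, as in Ref. [9]. The set $\mathcal Q$ of reachable states supported in $P'$ is convex, because one can keep two catalysts side by side and choose at random which one to use. By (2), the functions $F_u$ are equicontinuous on the states with support $P'$, while $G_{u,v}$ and $\tilde G_{u,v}$ are constant there. The hypothesis $w<0$ therefore holds on a neighbourhood of $\rho'$ among the states on $P'$. So $\rho'$ lies in the relative interior of the closure of $\mathcal Q$. A convex set and its closure have the same relative interior, and hence $\rho'\in\mathcal Q$. ∎

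## IV. Discussion and Outlook

We have identified what the continuity axiom of Ref. [1] excludes, and shown that the excluded monotones determine the work cost of exact transitions. They come in two kinds. The free energies $F_u$ govern the conversion of typical inputs when the output must stay inside the support of the target. The functions $G_{u,v}$ and $\tilde G_{u,v}$ express that atypical inputs must also be sent into this support. When the supports commute with the Hamiltonians, each requirement is a single inequality. Otherwise, exactness can cost additional work that no finite-dimensional catalyst removes. The cost is the same for both notions of catalysis in Ref. [1].

Result 6 says nothing about the threshold $\beta E=w$. At zero work, this leaves out the transitions with $w=0$, among them those between full-rank states of decreasing free energy. For full-rank targets, a strict decrease suffices by Ref. [5] and the convexity argument above. A general criterion at the threshold remains open.

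We have not bounded the size of the catalyst or the complexity of evaluating (4), and we do not know whether the measure in Theorem 2 is unique. It would also be interesting to find the counterpart of $\mathfrak F$ for thermal operations, where symmetries of the support impose further constraints [9].

## References

[1] H. Wilming, R. Gallego, and J. Eisert, Entropy **19**, 241 (2017).

[2] K. Matsumoto, "Reverse test and characterization of quantum relative entropy," arXiv:1010.1030.

[3] R. Longo, "Axioms for relative entropy," arXiv:2611.21549.

[4] M. P. Müller, Phys. Rev. X **8**, 041051 (2018).

[5] N. Shiraishi and T. Sagawa, Phys. Rev. Lett. **126**, 150502 (2021).

[6] S. Rethinasamy and M. M. Wilde, Phys. Rev. Research **2**, 033455 (2020).

[7] H. Wilming, Quantum **6**, 858 (2022).

[8] J. Aczél, B. Forte, and C. T. Ng, Adv. Appl. Probab. **6**, 131 (1974).

[9] S. Lai and D.-J. Zhang, "Exact catalysts preserve residual symmetries," arXiv:2612.29838.

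[10] P. Roy, "Characterization of additive quantum Rényi divergences," arXiv:2612.50025.

[11] N. Wiener and P. Masani, Acta Math. **98**, 111 (1957).

[12] R. R. Coifman, M. Cwikel, R. Rochberg, Y. Sagher, and G. Weiss, Adv. Math. **43**, 203 (1982).

[13] W. N. Anderson, SIAM J. Appl. Math. **20**, 520 (1971).

[14] M. Mosonyi, G. Bunth, and P. Vrana, "Geometric relative entropies and barycentric Rényi divergences," arXiv:2207.14282.

[15] K. M. R. Audenaert and N. Datta, J. Math. Phys. **56**, 022202 (2015).

[16] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, Econometrica **89**, 475 (2021).

[17] M. Lostaglio, M. P. Müller, and M. Pastena, Phys. Rev. Lett. **115**, 150402 (2015).

[18] R. Duan, Y. Feng, X. Li, and M. Ying, Phys. Rev. A **71**, 042319 (2005).

[19] S. Beigi, J. Math. Phys. **54**, 122202 (2013).

[20] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, J. Math. Phys. **54**, 122203 (2013).

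[21] E. A. Poletsky, Proc. Sympos. Pure Math. **52**, Part 1, 163 (1991).

[22] J.-B. Bost, in *Geometric Aspects of Dwork Theory* (de Gruyter, 2004); H. Randriambololona, J. Reine Angew. Math. **590**, 67 (2006).

[23] R. C. Gunning and H. Rossi, *Analytic Functions of Several Complex Variables* (Prentice-Hall, 1965).

[24] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, in *Proc. 40th IEEE FOCS* (1999), p. 358.

## Appendix A: Interpolation and proof of Lemma 3

We use complex interpolation for families of norms [12]. Deriving data processing by interpolation goes back to Beigi [19], and is carried out on the disc in Ref. [10].

Let $W_1,W_2$ be positive definite step functions on Hilbert spaces $\mathcal K_1,\mathcal K_2$, and let $t$ be a profile. For $Y:\mathcal K_2\to\mathcal K_1$, define

$$\|Y\|_{(\zeta)}=\big\|W_1(\zeta)^{-1/2}\,Y\,W_2(\bar\zeta)^{-1/2}\big\|_{1/t(\zeta)},\qquad\|Y\|_{(0)}=\big\|\mathsf M(W_1)^{-1/2}\,Y\,\mathsf M(W_2)^{-1/2}\big\|_{1/\bar t}.$$

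A star denotes the dual norm with respect to the pairing $\operatorname{tr}XY$.

**Lemma 11 (Analytic discs).** *The following statements hold for these norms and for their duals.*

*(a) For every $Y_0$ there is a bounded holomorphic function $Y$ on the disc with $Y(0)=Y_0$ and $\|Y(\zeta)\|_{(\zeta)}=\|Y_0\|_{(0)}$ almost everywhere.*

*(b) Every bounded holomorphic $Y$ satisfies $\log\|Y(0)\|_{(0)}\le\int\log\|Y(\zeta)\|_{(\zeta)}$.*

*Consequently, a linear map between two such families that is a contraction for every $\zeta$ is a contraction at the center.*

*Proof.* Let $A_1,A_2$ be the Wiener–Masani factors and $B(z)=A_2(\bar z)^\dagger$. The holomorphic substitutions $Y\mapsto A_1^{-1}YB^{-1}$ and $X\mapsto BXA_1$ remove the weights. The dual norms are then of the same type, with $1-t$ in place of $t$.

For (a), a constant function works if $\bar t=0$ or $Y_0=0$. Otherwise, normalize $\|Y_0\|_{1/\bar t}=1$ and write $Y_0=U|Y_0|$. Let $\theta$ be the holomorphic function with $\theta(0)=\bar t$ whose real part is the Poisson extension of $t$. Take $Y(z)=U|Y_0|^{\theta(z)/\bar t}$, with the power defined on the support.

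For (b), choose $X_0$ of dual norm one with $\operatorname{tr}X_0Y(0)=\|Y(0)\|_{(0)}$, and extend it by (a). The claim follows because $\log|\operatorname{tr}X(z)Y(z)|$ is subharmonic and bounded above. For the last statement, apply (b) to the image of the disc from (a). ∎

For a frame $x$ and $L,R\in\{P,1\}$, let $\mathcal B^{LR}=L\mathcal B(\mathcal H)R$. On this space define

$$\|Y\|_{u,v}=\big\|N_u(\sigma,L)^{-1/2}\,Y\,N_v(\sigma,R)^{-1/2}\big\|_q,\qquad\frac1q=1-\frac{\bar u+\bar v}2 .\tag{7}$$

The corresponding spaces of a second frame carry a prime. We use three facts about these norms.

- **(N1)** With $t(\zeta)=1-[u(\zeta)+v(\bar\zeta)]/2$, the norm (7) is the central norm of Lemma 11. The norm at $\zeta$ is that of the constant profiles $u(\zeta)$ and $v(\bar\zeta)$.
- **(N2)** If $L=1$ or if $u$ is constant, the left weight can be replaced by $\sigma^{-\bar u/2}$. The same holds on the right.
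- **(N3)** The functional $\operatorname{tr}$ has norm $e^{-G_{u,v}/p}$ on $\mathcal B^{PP}$ and norm $e^{-\tilde G_{u,v}/p}$ on $\mathcal B^{P1}$. For $\bar u=\bar v=0$ its norm is one.

**Lemma 12 (Monotonicity).** *Let $\mathcal T$ be admissible, with cost at most one and $\mathcal T^\dagger(1)\le1$. Then $\mathcal T$ contracts all norms (7). If moreover $\mathcal T^\dagger(1)P=P$, then $G_{u,v}$ and $\tilde G_{u,v}$ do not increase from $x$ to $x'$, and $F_u$ does not increase from $(\rho,x)$ to $(\mathcal T(\rho),x')$ for any state $\rho$ supported in $P$.*

*Proof.* Begin with $L=R=1$ and constant $u,v\in\{0,1\}$. The case $(0,0)$ is contraction in trace norm. The case $(1,1)$ holds because $Z\mapsto\sigma'^{-1/2}\mathcal T(\sigma^{1/2}Z\sigma^{1/2})\sigma'^{-1/2}$ is completely positive and subunital. The cases $(1,0)$ and $(0,1)$ follow by duality from the Kadison–Schwarz inequality,

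$$\operatorname{tr}\sigma\,\mathcal T^\dagger(X)^\dagger\mathcal T^\dagger(X)\le\operatorname{tr}\mathcal T(\sigma)X^\dagger X\le\operatorname{tr}\sigma'X^\dagger X .$$

Lemma 11, applied to $\{0,1\}$-valued profiles, now gives all constant $u,v$ on $\mathcal B^{11}$. The map $\mathcal T$ sends $\mathcal B^{LR}$ into $\mathcal B'^{LR}$. By (N2), it is a contraction there for constant profiles, and by (N1) for all profiles.

If $\mathcal T^\dagger(1)P=P$, then $\mathcal T$ preserves the trace on $\mathcal B^{P1}$. The claim for $G_{u,v}$ and $\tilde G_{u,v}$ follows from (N3).

For $F_u$, apply Lemma 11 once more on $\mathcal B^{PP}$. Take $(W_1,W_2,t)=(N_u,N_u,1-\bar u)$ on an arc of measure $\varepsilon$ that is invariant under conjugation, and $(1,1,1)$ elsewhere. This shows that $\|N_u^{-\varepsilon/2}\rho N_u^{-\varepsilon/2}\|_\alpha$ does not increase, where $1/\alpha=1-\varepsilon\bar u$. Its logarithm times $\alpha/(\alpha-1)$ is the sandwiched Rényi divergence of $\rho$ relative to $N_u^{1/\bar u}$. As $\alpha\downarrow1$, this converges to the relative entropy $F_u$ [20]. ∎

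*Proof of Lemma 3.* The Kraus operators of a channel $T$ map the support of $\rho$ into that of $T(\rho)$, so Lemma 12 gives data processing. Additivity follows from the multiplicativity of $N_u$.

For super-additivity, note that the support of $\rho_{12}$ lies in $P_1\otimes P_2$. By Lemma 12 for the identity map, replacing it by $P_1\otimes P_2$ does not increase any member of $\mathfrak F$. After this replacement, $G_{u,v}$ and $\tilde G_{u,v}$ equal the sum of their values on the marginals. The function $F_u$ equals this sum plus the mutual information of $\rho_{12}$. ∎

## Appendix B: Extension of polynomials

For frames $x,x'$ and operators $Y\in\mathcal B^{LR}$, $X\in\mathcal B'^{RL}$, define

$$\psi^{LR}(Y,X)=\inf_{u,v}\|Y\|_{u,v}\,\|X\|^*_{u,v},$$

where the second factor is dual to the norm on $\mathcal B'^{LR}$. For a vector $y\in L$ and a row vector $z$ on $L'$, define similarly

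$$\chi^L(y,z)=\inf_u\big\|N_u(\sigma,L)^{-1/2}y\big\|\,\big\|z\,N_u(\sigma',L')^{1/2}\big\| .$$

By (2), all norms involved are uniformly equivalent to the Euclidean norm. Each of these *weights* is therefore continuous, absolutely homogeneous in each variable, and comparable to the product of the Euclidean norms.

**Lemma 13 (Plurisubharmonicity).** *The logarithm of each weight is plurisubharmonic.*

*Proof.* We treat $\psi$. The case of $\chi$ is the same, with $\mathcal K_2=\mathbb C$ in Lemma 11. Let $\varphi(Y,X)$ be the minimum of $\log(\|Y\|_{u,v}\|X\|^*_{u,v})$ over constant profiles.

Poletsky's theorem [21] states the following for an upper semi-continuous function $\varphi$ on $\mathbb C^N$. Let $\hat\varphi(a)$ be the infimum of $\int\varphi\circ h$ over all maps $h$ that are holomorphic near the closed disc and satisfy $h(0)=a$. Then $\hat\varphi$ is plurisubharmonic or identically $-\infty$. We show that $\hat\varphi=\log\psi$. This is clear if $Y=0$ or $X=0$.

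Take such a disc $(Y(z),X(z))$ with $Y(0),X(0)\ne0$. The directions of $Y(\zeta)$ and $X(\zeta)$ extend continuously across their finitely many zeros. For every $\varepsilon>0$ there are thus profiles whose values $u(\zeta),v(\bar\zeta)$ attain $\varphi(Y(\zeta),X(\zeta))$ up to $\varepsilon$. Lemma 11(b) and (N1) give $\log\psi\le\hat\varphi$.

Conversely, fix $u,v$ and take the discs of Lemma 11(a) through $Y_0$ and $X_0$. Since $\hat\varphi\le\varphi$ is plurisubharmonic, we have $\hat\varphi(Y_0,X_0)\le\int\varphi(Y(r\zeta),X(r\zeta))$ for $r<1$. Letting $r\to1$ and using Fatou's lemma gives $\hat\varphi(Y_0,X_0)\le\log(\|Y_0\|_{u,v}\|X_0\|_{u,v}^*)$. ∎

The next lemma is a bihomogeneous version of a known extension theorem [22].

**Lemma 14 (Extension).** *Let $\psi$ be one of the weights. Let $Z$ be a finite union of sets $\mathcal V\times\mathcal W$, where $\mathcal V$ and $\mathcal W$ are linear subspaces. Let $p_n$ be polynomials of bidegree $(n,n)$ with $|p_n|\le e^{o(n)}\psi^n$ on $Z$. Then there are polynomials of bidegree $(n,n)$ that agree with $p_n$ on $Z$ and are bounded by $e^{o(n)}\psi^n$ everywhere.*

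*Proof.* After rescaling, we may assume $|p_n|\le\psi^n$ on $Z$. Choose $b$ with $\|Y\|_2\|X\|_2\le b^2\psi(Y,X)$. By Lemma 13, the star-shaped open set

$$\Omega=\{\psi<1,\ \|Y\|_2<2b,\ \|X\|_2<2b\}$$

is pseudoconvex. By Cartan's extension theorem [23], every holomorphic function on the closed analytic subset $Z\cap\Omega$ extends to $\Omega$. Restriction is thus a continuous surjection of Fréchet spaces, and hence open.

For $0<r<1$, the set $K=\{\psi\le r,\ \|Y\|_2\le b,\ \|X\|_2\le b\}$ is compact in $\Omega$. By openness, there is a constant $C_r$ such that every holomorphic function bounded by one on $Z\cap\Omega$ has an extension bounded by $C_r$ on $K$.

Extend $p_n$ in this way, and extract the component of bidegree $(n,n)$ by averaging over the phases of $Y$ and $X$. This polynomial agrees with $p_n$ on $Z$ and is bounded by $C_r$ on $K$. Every point with $Y,X\neq0$ can be rescaled to a point of $K$ with $\psi=r$. So the polynomial is bounded by $C_rr^{-n}\psi^n$. Now let $r\to1$ sufficiently slowly with $n$. ∎

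## Appendix C: Permutation symmetry and filters

By Schur–Weyl duality, $\mathcal H^{\otimes n}=\bigoplus_\lambda V_\lambda(\mathcal H)\otimes\mathcal U_\lambda$, where the symmetric group acts irreducibly on $\mathcal U_\lambda$. The space $\tilde{\mathcal H}=\bigoplus_\lambda V_\lambda(\mathcal H)$ has dimension polynomial in $n$.

Let $\mathcal E$ be the channel that measures $\lambda$ and discards $\mathcal U_\lambda$. Let $\mathcal R$ measure $\lambda$ and append the maximally mixed state on $\mathcal U_\lambda$. Then $\mathcal R\mathcal E$ is the average over permutations. With $\tilde\sigma=\mathcal E(\sigma_n)$ and $\tilde P=\bigoplus_\lambda V_\lambda(P)$, both channels are admissible maps of cost one between $x^{\otimes n}$ and $(\tilde{\mathcal H},\tilde\sigma,\tilde P)$.

**Lemma 15 (Expansion in tensor powers).** *Every symmetric unit vector is an integral of tensor powers of unit vectors against a complex measure of total variation $\mathrm{poly}(n)$. The same holds for permutation-invariant operators in the unit ball of $\|\cdot\|_q$, with tensor powers of operators in that unit ball, if $q\in\{1,2,\infty\}$.*

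*Proof.* The projector onto the symmetric subspace is its dimension times the Haar average of $|y\rangle\langle y|^{\otimes n}$. This settles vectors and $q=2$. For $q=1$, use the polar decomposition to write the operator as a product of two invariant operators in the Hilbert–Schmidt unit ball, and multiply their expansions. For $q=\infty$ and $X=\bigoplus_\lambda X_\lambda\otimes1$, Schur orthogonality for the representations $\pi_\lambda$ on $V_\lambda$ gives

$$X=\int dU\,\Big[\sum_\lambda\dim V_\lambda\,\operatorname{tr}\big(\pi_\lambda(U)^\dagger X_\lambda\big)\Big]U^{\otimes n}.$$

The bracket is bounded by $\sum_\lambda(\dim V_\lambda)^2$. ∎

For an operator $h$ on $\mathcal H$, let $h^{(n)}$ be the sum of its copies on the $n$ sites. We approximate spectral projectors of $h^{(n)}$ by low-degree polynomials, of the kind known from small-error quantum search [24].

**Lemma 16 (Filter).** *Fix $\sigma>0$, $d\in\mathbb N$ and $\eta>0$. There is $\nu>0$ such that, for large $n$ and every integer $0\le m\le dn$, some real polynomial $g$ satisfies $g(m)=1$, $|g(m+j)|\le e^{-\nu n}$ for $j=1,\dots,dn$, and*

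$$\big\|\sigma_n^{-1/2}\,g(h^{(n)})\,\sigma_n^{1/2}\big\|\le e^{\eta n}\qquad\text{whenever }\|h\|\le d .$$

*Proof.* For small $\varepsilon>0$, let $k=\lceil\varepsilon^3n\rceil$ and $\ell=\lceil\varepsilon n\rceil$. With the Chebyshev polynomial $\mathrm{Ch}_\ell$, put

$$g(m+j)=\frac{\mathrm{Ch}_\ell\big(1+2(k-j)/(dn)\big)}{\mathrm{Ch}_\ell\big(1+2k/(dn)\big)}\ \prod_{i=1}^k\Big(1-\frac ji\Big).$$

This equals one for $j=0$ and vanishes for $j=1,\dots,k$. For integers $k<j\le dn$, the numerator has modulus at most one, and the product has modulus at most $\binom{dn}k\le e^{O(\varepsilon^3\log(1/\varepsilon))n}$. The denominator is at least $\frac12e^{\ell\sqrt{k/(dn)}}\ge\frac12e^{\varepsilon^{5/2}n/\sqrt d}$. This gives exponential decay if $\varepsilon$ is small.

The norm $K\mapsto\|\sigma_n^{-1/2}K\sigma_n^{1/2}\|$ is submultiplicative. On $h^{(n)}-m$ it is at most $bn$, with an integer $b$ that depends only on $\sigma$ and $d$. In this norm the product is at most $\binom{bn+k}k$. The Chebyshev factor is at most $e^{O(\ell)}$, by the three-term recursion. The total is $e^{O(\varepsilon)n}$. ∎

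## Appendix D: Proof of Proposition 9

*A linear map between purifications.* Consider the frame with

$$\mathcal K=\mathcal H\otimes\bar P,\qquad\Delta=\sigma\otimes\bar\rho^{-1},\qquad\Pi=P\otimes1,$$

and let $\xi\in\Pi$ be the canonical purification of $\rho$. Define the primed objects in the same way. Since $N_u(\Delta,\Pi)=N_u(\sigma,P)\otimes\bar\rho^{-\bar u}$, we have

$$-\langle\xi|\log N_u(\Delta,\Pi)|\xi\rangle=\bar u\,F_u(\rho,\sigma).$$

Jensen's inequality and the hypothesis give

$$\langle\xi|N_u(\Delta,\Pi)^{-1}|\xi\rangle\,\langle\xi'|N_u(\Delta',\Pi')|\xi'\rangle\ge e^{\bar u[F_u(\rho,\sigma)-F_u(\rho',\sigma')]}\ge1 .$$

For $\bar u=0$ the left side is one. Hence $\chi^\Pi(\xi,\xi'^\dagger)\ge1$.

By Lemma 14, the polynomial $(\xi^\dagger y\cdot z\xi')^n$ extends from $\mathbb C\xi\times\mathbb C\xi'^\dagger$ to a polynomial $p_0$ bounded by $e^{o(n)}(\chi^\Pi)^n$. By (N2), and because restricting a functional does not increase its norm, $\chi^\Pi(y,z\Pi')\le\chi^1(y,z)$ for $y\in\Pi$. So $p_0(\Pi y,z\Pi')$ extends from the set $\{y\in\Pi\}$ to a polynomial bounded by $e^{o(n)}(\chi^1)^n$.

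Write this polynomial as $z^{\otimes n}Vy^{\otimes n}$, with $V:\operatorname{Sym}^n\mathcal K\to\operatorname{Sym}^n\mathcal K'$. Then $V$ maps $\operatorname{Sym}^n\Pi$ into $\operatorname{Sym}^n\Pi'$, and $\langle\xi'^{\otimes n}|V|\xi^{\otimes n}\rangle=1$. Lemma 15 and the constant profiles $0$ and $1$ give

$$\|V\|\le e^{o(n)},\qquad\|\Delta_n'^{-1/2}V\Delta_n^{1/2}\|\le e^{o(n)} .$$

Fix $\eta>0$. Multiply $V$ on both sides by the filters of Lemma 16, with $m=0$ and $h=1-|\xi\rangle\langle\xi|$ or $h=1-|\xi'\rangle\langle\xi'|$. These commute with $\Pi_n$ and $\Pi'_n$, respectively. For some $\nu>0$, the product $J$ satisfies

$$\big\|J-|\xi'\rangle\langle\xi|^{\otimes n}\big\|\le e^{-\nu n+o(n)},\qquad\|\Delta_n'^{-1/2}J\Delta_n^{1/2}\|\le e^{2\eta n+o(n)} .\tag{8}$$

*Kraus operators.* Let $\{e\}$ be an eigenbasis of $\mathcal E(\rho_n)$ on $\tilde P$, with $e\in V_{\lambda(e)}(P)$ and eigenvalues $r_e>0$. The decomposition $\operatorname{Sym}^n\mathcal K=\bigoplus_\lambda V_\lambda(\mathcal H)\otimes\overline{V_\lambda(P)}$ identifies

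$$\operatorname{Sym}^n\mathcal K=\bigoplus_eV_{\lambda(e)}(\mathcal H),\qquad\Delta_n=\bigoplus_er_e^{-1}\tilde\sigma\big|_{V_{\lambda(e)}},\qquad\xi^{\otimes n}=\bigoplus_e\sqrt{r_e}\,e .$$

Let $J_{e'e}$ be the blocks of $J$, and regard $K_{e'e}=J_{e'e}/\sqrt{r_e}$ as an operator from $\tilde{\mathcal H}$ to $\tilde{\mathcal H}'$. It maps $\tilde P$ into $\tilde P'$.

Keep only the indices with $r_e\ge1/(n\dim\tilde{\mathcal H})$ and $r'_{e'}\ge1/(n\dim\tilde{\mathcal H}')$. On each side, the discarded weight is at most $1/n$. For the remaining indices, (8) gives

$$\big\|K_{e'e}-\sqrt{r'_{e'}}\,|e'\rangle\langle e|\big\|\le e^{-\nu n+o(n)},\qquad K_{e'e}\,\tilde\sigma\,K_{e'e}^\dagger\le e^{4\eta n+o(n)}\tilde\sigma' .$$

Let $\tilde{\mathcal S}$ be the map with these polynomially many Kraus operators. It is admissible, its cost is at most $e^{4\eta n+o(n)}$, and its effect is at most $1+o(1)$. It sends $\mathcal E(\rho_n)$ to within $o(1)$ of $\mathcal E'(\rho'_n)$ in trace norm. Choose $4\eta<\delta$, and let $\mathcal S_n$ be $\mathcal R'\tilde{\mathcal S}\mathcal E$ divided by a factor $1+o(1)$. ∎

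## Appendix E: Proof of Proposition 10

We first solve the problem with a difference of two admissible maps, and then remove the negative part.

**Lemma 17 (Signed solution).** *Under the hypothesis of Proposition 10, there are admissible maps $\Theta_\pm$ from $x^{\otimes n}$ to $x'^{\otimes n}$ with the following properties. Their costs are at most $e^{o(n)}$. Their effects are permutation-invariant and have norm at most $e^{o(n)}$. The difference $\Theta=\Theta_+-\Theta_-$ satisfies $\Theta^\dagger(1)P_n=P_n$.*

*Proof.* By (N3), the hypothesis implies

$$|\operatorname{tr}Y|\le\psi^{PR}(Y,P')\qquad\text{for }Y\in\mathcal B^{PR},\ R\in\{P,1\}.\tag{9}$$

By (N2), each norm (7) on $\mathcal B^{P1}$ restricts to one of the norms on $\mathcal B^{PP}$, and each norm on $\mathcal B^{11}$ restricts to one on $\mathcal B^{P1}$. Restricting a functional does not increase its norm, so

$$\psi^{PP}(Y,P'X)\le\psi^{P1}(Y,X)\ \ \text{for }Y\in\mathcal B^{PP},\qquad\psi^{P1}(Y,XP')\le\psi^{11}(Y,X)\ \ \text{for }Y\in\mathcal B^{P1}.\tag{10}$$

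For a polynomial $p$, let $p^\sharp(Y,X)=\overline{p(Y^\dagger,X^\dagger)}$. The weights $\psi^{PP}$ and $\psi^{11}$ are unchanged when both arguments are replaced by their adjoints. We apply Lemma 14 three times.

(a) On $\mathcal B^{PP}\times\mathcal B'^{PP}$, extend $(\operatorname{tr}Y\operatorname{tr}X/\operatorname{tr}P')^n$ from the set $\{X\in\mathbb CP'\}$. The required bound is (9). Averaging the extension with its image under $\sharp$ gives $p_0=p_0^\sharp$ with $p_0(Y,P')=(\operatorname{tr}Y)^n$.

(b) On $\mathcal B^{P1}\times\mathcal B'^{1P}$, extend $p_0(YP,P'X)$ from $\{Y=YP\}\cup\{X\in\mathbb CP'\}$. The required bound is (10) on the first set and (9) on the second. Call the extension $p_1$.

(c) On $\mathcal B^{11}\times\mathcal B'^{11}$, consider the $\sharp$-invariant polynomial

$$p_1(PY,XP')+p_1^\sharp(YP,P'X)-p_0(PYP,P'XP').$$

If $Y=PY$, the last two terms cancel and it equals $p_1(Y,XP')$. By (10) and symmetry, it obeys the required bound on $\{Y=PY\}\cup\{Y=YP\}$. Extend it from this set and average with the image under $\sharp$.

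The resulting polynomial $p_2=p_2^\sharp$ is bounded by $e^{o(n)}(\psi^{11})^n$ and satisfies

$$p_2(Y,X)=p_2(Y,XP'),\qquad p_2(Y,1)=(\operatorname{tr}Y)^n\qquad\text{for }Y=PY.\tag{11}$$

Define a linear map $\Phi$ between permutation-invariant operators by $\operatorname{tr}[X^{\otimes n}\Phi(Y^{\otimes n})]=p_2(Y,X)$. It preserves Hermiticity. By (11), every invariant $Y$ with $Y=P_nY$ satisfies $\Phi(Y)=P'_n\Phi(Y)$ and $\operatorname{tr}\Phi(Y)=\operatorname{tr}Y$. By Lemma 15, $\Phi$ has norm at most $e^{o(n)}$ for the four norms (7) with $L=R=1$ and constant $u,v\in\{0,1\}$. By Lemma 12, the same holds for $\tilde\Phi=\mathcal E'\Phi\mathcal R$.

Work in eigenbases of $\tilde\sigma$ and $\tilde\sigma'$, with eigenvalues $s_a$ and $s'_{a'}$, and put $m_{a'a}=\min\{1,\sqrt{s'_{a'}/s_a}\}$. The four bounds give

$$\big|\langle a'|\tilde\Phi(|a\rangle\langle b|)|b'\rangle\big|\le e^{o(n)}\,m_{a'a}\,m_{b'b}.$$

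Divide the entries of the Choi matrix of $\tilde\Phi$ by $m_{a'a}m_{b'b}$, and diagonalize the resulting Hermitian matrix, which has polynomial size. This yields

$$\tilde\Phi(Y)=\sum_j\theta_jK_jYK_j^\dagger,\qquad\sum_j|\theta_j|\le e^{o(n)},\qquad\sum_{a',a}\frac{|\langle a'|K_j|a\rangle|^2}{m_{a'a}^2}=1,$$

with non-zero real $\theta_j$ and linearly independent $K_j$. The normalization implies $\|K_j\|\le1$ and $K_j\tilde\sigma K_j^\dagger\le\tilde\sigma'$. Since $(1-\tilde P')\tilde\Phi(\tilde PY)=0$ for all $Y$, linear independence forces $(1-\tilde P')K_j\tilde P=0$.

Split $\tilde\Phi=\tilde\Phi_+-\tilde\Phi_-$ according to the sign of $\theta_j$, and set $\Theta_\pm=\mathcal R'\tilde\Phi_\pm\mathcal E$. Their difference is $\Phi\mathcal R\mathcal E$, which preserves the trace of every operator of the form $P_nY$. ∎

*Proof of Proposition 10.* Let $c$ be the constant below (6). Fix $\eta>0$ and an odd integer $k$ with $2\eta+2c/k<\delta$. All limits refer to $n\to\infty$.

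*Step 1: A positive map with almost the right effect.* Let $d=\dim\mathcal H$ and $r=\operatorname{tr}P$. Take an orthonormal basis $U=(e_1,\dots,e_r)$ of $P$, complete it by a fixed basis of $1-P$, and put $h_U=\sum_{j=1}^d(j-1)|e_j\rangle\langle e_j|$.

Let $\lambda$ have at most $r$ rows. On $V_\lambda(\mathcal H)$, the operator $h_U^{(n)}$ has integer spectrum. Its smallest eigenvalue $m_\lambda=\sum_j(j-1)\lambda_j$ is simple. The eigenvector is the highest weight vector $v_{\lambda,U}$, which lies in $V_\lambda(P)$. Let $Q_{\lambda,U}=|v_{\lambda,U}\rangle\langle v_{\lambda,U}|\otimes1_{\mathcal U_\lambda}$. By Schur's lemma,

$$\sum_\lambda\dim V_\lambda(P)\int dU\,Q_{\lambda,U}=P_n .$$

Let $A_{\lambda,U}$ be the $\lambda$-block of $g(h_U^{(n)})$, where $g$ is the filter of Lemma 16 for $m=m_\lambda$. This operator is Hermitian and commutes with $P_n$. It satisfies $\|A_{\lambda,U}-Q_{\lambda,U}\|\le e^{-\nu n}$ and $A_{\lambda,U}\sigma_nA_{\lambda,U}\le e^{2\eta n}\sigma_n$.

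The effect of $\Theta_+$ is permutation-invariant, so $Q_{\lambda,U}\Theta_+^\dagger(1)Q_{\lambda,U}=a_{\lambda,U}Q_{\lambda,U}$ for a number $a_{\lambda,U}$. We have $a_{\lambda,U}\ge1$ because $P_n\Theta_+^\dagger(1)P_n\ge P_n$. Define

$$\mathcal A(Y)=\sum_\lambda\dim V_\lambda(P)\int\frac{dU}{a_{\lambda,U}}\ \Theta_+\big(A_{\lambda,U}YA_{\lambda,U}\big).$$

This map is admissible and has cost at most $e^{2\eta n+o(n)}$. The defect $D=P_n-\mathcal A^\dagger(1)$ satisfies $\|D\|\le e^{-\nu n+o(n)}$.

*Step 2: An exact solution with small negative part.* On $k$ blocks, put $Q=P_{kn}$ and

$$\Psi=\mathcal A^{\otimes k}+\sum_{i=1}^k\mathcal A^{\otimes(i-1)}\otimes\mathcal C_D\otimes\Theta^{\otimes(k-i)} .$$

Since $\Theta^\dagger(1)P_n=P_n$, telescoping gives $\Psi^\dagger(1)Q=Q$. Split $D$ into its positive and negative parts, insert $\Theta=\Theta_+-\Theta_-$, and collect terms by sign. This gives $\Psi=\Psi_+-\Psi_-$, with admissible maps $\Psi_\pm$ of cost at most $e^{(2\eta k+c)n+o(n)}$.

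Every term other than $\mathcal A^{\otimes k}$ contains a part of $D$, so its effect has norm at most $e^{-\nu n+o(n)}$. The effects $E_\pm=\Psi_\pm^\dagger(1)$ therefore satisfy

$$(E_+-E_-)Q=Q,\qquad\|E_+-Q\|\to0,\qquad\|E_-\|\to0 .\tag{12}$$

*Step 3: Removing the negative part.* For $0\le j<k$, define

$$B_j=\frac{E_+}{k-j}-\frac{E_-}{j+1}+\frac{1-Q}{2k}.$$

By (12), these operators are positive for large $n$. Take $k$ groups of $kn$ copies each, and set

$$\mathcal T=\sum_{\substack{I\subset\{1,\dots,k\}\\|I|\text{ even}}}\ \sum_{i\notin I}\ \Psi_-^{\otimes I}\otimes\mathcal C_{B_{|I|}}^{(i)}\otimes\Psi_+^{\otimes\,\mathrm{rest}} .$$

Here $\Psi_-$ acts on the groups in $I$, the map (6) acts on group $i$, and $\Psi_+$ acts on all other groups. Each term is admissible. The total cost is at most $\exp[(2\eta+2c/k)k^2n+o(n)]$, which is below $e^{\delta k^2n}$ for large $n$.

It remains to compute the effect. Let $E_I$ be the tensor product with $E_-$ on $I$ and $E_+$ elsewhere. The first two summands of $B_j$ contribute

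$$\sum_{|I|\text{ even}}\ \sum_{i\notin I}\Big(\frac{E_I}{k-|I|}-\frac{E_{I\cup\{i\}}}{|I|+1}\Big)=\sum_I(-1)^{|I|}E_I=(E_+-E_-)^{\otimes k}.$$

Indeed, each even set $I$ occurs $k-|I|$ times, and this number is positive because $k$ is odd. Each odd set occurs once for each of its elements.

The contribution of the third summand annihilates $Q^{\otimes k}$. Its norm is at most $\frac12+o(1)$, because by (12) only $I=\emptyset$ survives in the limit. Thus

$$\mathcal T^\dagger(1)Q^{\otimes k}=Q^{\otimes k},\qquad\big\|\mathcal T^\dagger(1)-Q^{\otimes k}\big\|\le\tfrac12+o(1).$$

The Hermitian operator $\mathcal T^\dagger(1)$ is therefore the identity on $Q^{\otimes k}$ and, for large $n$, less than one on the complement. So $\mathcal T$ has the required properties on $k^2n$ copies. ∎

## Appendix F: Closed forms and time reversal

*Proof of Corollary 7.* We apply Lemma 12 to three maps:

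- the inclusion of the frame $(P,\sigma_P,P)$ into $(\mathcal H,\sigma,P)$, which has cost at most one because $\sigma_P\le\sigma$;
- the identity from $(\mathcal H,\sigma,P)$ to $(\mathcal H,\sigma,1)$;
- the map $Y\mapsto\operatorname{tr}PY$ into the frame $(\mathbb C,\operatorname{tr}P\sigma,1)$.

Together with (3), this gives

$$S(\rho\|\sigma)\le F_u\le S(\rho\|\sigma_P),\qquad S_0(\rho\|\sigma)\le G_{u,v},\,\tilde G_{u,v}\le-\log\operatorname{tr}\sigma_P .$$

The first bound is approached by constant profiles $u\to0$. The other three are attained by $F_1$, $\tilde G_{0,1}$ and $G_{1,1}$. Using (3) for the pair with commuting support, we obtain the formulas in (i) and (ii).

The statement on formation follows from $S(\rho\|\sigma_P)\ge-\log\operatorname{tr}\sigma_P$ and from the identity

$$\log(P\sigma^{-1}P)-P(\log\sigma^{-1})P=\int_0^\infty\Big[P(\sigma^{-1}+t)^{-1}P-(P\sigma^{-1}P+t)^{-1}\Big]dt$$

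on $P$. By the Schur complement formula, the integrand is positive semidefinite and vanishes only if $[P,\sigma]=0$. Since $\rho$ has full rank on $P$, we get $S(\rho\|\sigma_P)>S(\rho\|\sigma)$ in every other case.

For (iii), let $\ell(s)=-s^{-1}\log\langle\phi|\sigma^s|\phi\rangle$. The mean (1) is now a number, with $-\log N_u=\int u\,\ell(-u)$. Hence

$$F_u=\frac{\int u\,\ell(-u)}{\bar u},\qquad G_{u,v}=\frac{\int u\,\ell(-u)+\int v\,\ell(-v)}{\bar u+\bar v},\qquad\tilde G_{u,v}=\frac{\int u\,\ell(-u)+\bar v\,\ell(\bar v)}{\bar u+\bar v}.$$

Each is an average of $\ell$ over $[-1,1]$, with weights that do not depend on the pair. Every $\ell(s)$ with $s\ne0$ occurs, as $F_{|s|}$ or as $\tilde G_{0,s}$. This proves (iii). ∎

*Proof of Proposition 8.* We use the sensitivity of Szegő means to the orientation of the circle, which Ref. [10] exploits for full-rank pairs. By Lemma 11, for a row vector $z_0$ the number $z_0\mathsf M(W)z_0^\dagger$ is the infimum of $\int zWz^\dagger$ over bounded holomorphic $z$ with $z(0)=z_0$. So $\mathsf M(W)$ is a Schur complement of the block Toeplitz matrix of $W$. For $W=1+b$, with Fourier coefficients $\hat b_k$, this gives

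$$\mathsf M(W)=1+\hat b_0-\sum_{k\ge1}\hat b_k\hat b_{-k}+\sum_{j,k\ge1}\hat b_j\hat b_{k-j}\hat b_{-k}+O(\|b\|_\infty^4).$$

The expansion of $\mathsf M(W^T)^T$ is the same with all products reversed.

Take $\sigma=e^{-\varepsilon H}$. Its normalization only shifts $F_u$ by a constant. With $H_j=PH^jP$, the function in (1) has

$$b=-\varepsilon uH_1+\varepsilon^2u^2\big(H_1^2-\tfrac12H_2\big)+O(\varepsilon^3).$$

To order $\varepsilon^3$, the cubic term of the expansion is a multiple of $H_1^3$ and is unchanged by the reversal. Therefore

$$N_u(\sigma,P)-\overline{N_u(\bar\sigma,\bar P)}=-i\varepsilon^3\kappa\,[H_1,H_2]+O(\varepsilon^4),\qquad\kappa=\operatorname{Im}\sum_{k\ge1}\hat u_k\,\overline{\widehat{(u^2)}_k}\,.$$

Let $u$ take the values $0,\frac12,1$ on three consecutive arcs of equal length, and let $\vartheta=e^{-2\pi i/3}$. Then

$$\kappa=\frac3{4\pi^2}\Big(1-\frac1{2^2}+\frac1{4^2}-\frac1{5^2}+\cdots\Big)\operatorname{Im}\Big[\big(\tfrac12\vartheta+\vartheta^2\big)\overline{\big(\tfrac14\vartheta+\vartheta^2\big)}\Big]\neq0 .$$

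For a qutrit and $P$ of rank two, $H_2=H_1^2+|h\rangle\langle h|$, where $h$ is the off-diagonal block of $H$. Choose $H$ so that $h\neq0$ is not an eigenvector of $H_1$. Then $[H_1,H_2]\ne0$.

For small $\varepsilon>0$ the two means differ, and so do their logarithms. Some state $\rho$ with support $P$ thus has $F_u(\rho,\sigma)\ne F_u(\bar\rho,\bar\sigma)$. Taking $\mathsf a$ to be the pair with the smaller value gives $w(\mathsf a,\bar{\mathsf a})>0$. ∎
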